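\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ssd}{\succcurlyeq_{\rm ssd}}

\title{Gaussian-Dirichlet Posterior Dominance from a Single Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osband and Van Roy showed that the mean of a $[0,1]$-valued categorical
distribution, under a Dirichlet posterior, second-order stochastically
dominates a matched Gaussian posterior.
We give a short and elementary proof.
We write down a Gaussian random variable whose conditional expectation is the
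Dirichlet mean, and then apply Jensen's inequality.
The argument has no case analysis and no numerical estimates.
It needs no lower bound on the number of observations, and it still works when
the Gaussian variance is halved.
\end{abstract}

\section{Introduction}

Fix outcomes $v \in [0,1]^S$ whose probabilities $P$ are unknown, and model
them as $P \sim {\rm Dirichlet}(\alpha)$.
Write $a = \alpha^\top \one$ for the total pseudo-count.
The mean outcome $X = P^\top v$ is then a random variable with expectation
$\mu = \alpha^\top v / a$.
A learner who prefers to work with Gaussians might describe the same unknown
mean by $Y \sim N(\mu, 1/a)$, and treat each observation as carrying $N(0,1)$
noise.
This match between the two models is preserved by Bayesian updating.
\citet{ovr} proved that $X$ second-order stochastically dominates $Y$ whenever
$a \ge 2$.
Their motivation was reinforcement learning, where the ordering is used to show
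that randomized value functions are optimistic.

In this paper, we prove their theorem by constructing $P$ and $Y$ together so
that $\Exp[Y \mid P] = X$.
We subtract an independent copy from the Gamma variables that generate $P$, and
attach a random sign to each coordinate of the difference.
By symmetry, the biases of these signs have no effect on the law of the
resulting sum, but they do determine its conditional mean.
The normalized sum is always a symmetric Beta variable, and one independent
factor makes it exactly Gaussian.

The original proof reduces $X$ to a Beta variable, in general an asymmetric
one, and shows that its distribution function crosses that of $Y$ only once.
This takes several pages of estimates over three parameter regions, and its
authors remark that a better argument ought to exist.
\citet{ovrw} give a shorter density comparison along the same route, but state
it for $a \ge 3$ and the larger variance $1/(a-2)$.
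A second route can be assembled from work on sub-Gaussian variables.
\citet{elder} bounds the variance proxy of the Beta distribution and shows that
such bounds pass to $P^\top v$, and \citet{ma} sharpen the bound to $1/(4a+4)$.
\citet{zhang} shows that a variance proxy $s^2$ implies domination in convex
order by a Gaussian of variance $\pi s^2/2$.
Together these give the ordering for every $a>0$, with a variance $\pi/(8a+8)$
that is smaller than ours, but the last step rests on a long analysis of the
Gaussian isoperimetric function.
Our contribution is the explicit coupling and the short proof it provides,
which uses none of these results.

\section{Stochastic dominance}
\label{sec: dominance}

We need one ordering of random variables, and one standard way to verify it.

\begin{definition}[Second order stochastic dominance]
For integrable real random variables $X$ and $Y$, the relation $X \ssd Y$ means
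that $\Exp[u(X)] \ge \Exp[u(Y)]$ for every concave non-decreasing
$u: \Real \to \Real$.
\end{definition}

A concave function lies below an affine one, so these expectations exist in
$[-\infty,\infty)$.
They depend only on the two marginal laws, which leaves us free to choose the
joint law.

\begin{proposition}[Conditional means dominate]
\label{prop: jensen}
If $Y$ is integrable and $X = \Exp[Y \mid P]$ for some random vector $P$, then
$\Exp[X] = \Exp[Y]$ and $X \ssd Y$.
\end{proposition}

\begin{proof}
The means agree by the tower property.
For concave $u$, Jensen's inequality gives $u(X) \ge \Exp[u(Y) \mid P]$, and we
take expectations.
\end{proof}

\section{Gaussian-Dirichlet dominance}
\label{sec: result}

We now state the result, and postpone its proof to Section \ref{sec: proof}.

\begin{theorem}[Gaussian vs Dirichlet coupling]
\label{thm: main}
Fix $v \in [0,1]^S$ and $\alpha \in \Real_+^S$ with $a = \alpha^\top \one > 0$.
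Let $P \sim {\rm Dirichlet}(\alpha)$, $X = P^\top v$ and
$Y \sim N(\mu,\sigma^2)$, where
\[
  \mu = \frac{\alpha^\top v}{a}
  \qquad \text{and} \qquad
  \sigma^2 \ge \frac{1}{2a}.
\]
Then $P$ and $Y$ can be realized on one probability space so that
$\Exp[Y \mid P] = X$.
In particular, $\Exp[X] = \Exp[Y]$ and $X \ssd Y$.
\end{theorem}

Theorem 1 of \citet{ovr} is the final assertion in the case $\sigma^2 = 1/a$
and $a \ge 2$.
Their ordering of posteriors follows by conjugacy, as in their paper, and holds
for a dataset of any size.

\begin{corollary}[Ordering of posteriors]
Let $s^2 \ge 1/2$.
Give $P$ the prior ${\rm Dirichlet}(\alpha)$ and give $Y$ the prior
$N(\alpha^\top v/a,\ s^2/a)$.
Take any $n \ge 0$ categorical observations.
Update $P$ with the categorical likelihood, and update $Y$ as though the
observed values were independent draws from $N(Y,s^2)$.
Then the posterior laws satisfy $P^\top v \ssd Y$.
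\end{corollary}

\begin{proof}
If category $i$ is observed $c_i$ times, the two posteriors are
\[
  {\rm Dirichlet}(\alpha + c)
  \qquad \text{and} \qquad
  N\!\left( \frac{(\alpha+c)^\top v}{a+n},\ \frac{s^2}{a+n} \right).
\]
Apply Theorem \ref{thm: main} with $\alpha + c$ in place of $\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm: main}}
\label{sec: proof}

We will take $Y = \mu + \sigma R U$.
In Section \ref{sec: beta} we build a symmetric Beta variable $U$ whose
conditional mean given $P$ is affine in $P$, with coefficients that we can
choose.
In Section \ref{sec: gauss} we supply an independent factor $R$ that makes $RU$
standard normal, and then choose the coefficients.

The ingredients are classical.
Independent copies, random signs and averaging out the modulus of a Gaussian
are the devices behind the symmetrization, contraction and Gaussian comparison
inequalities for random sums \citep[Chapters 4 and 6]{lt}.
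\citet{ovr} also use Gamma variables to couple $X$ to a Beta variable.
Their Beta law depends on $v$, whereas ours depends only on $a$.

\subsection{Symmetric Beta vs Dirichlet}
\label{sec: beta}

A coordinate with $\alpha_i = 0$ has $P_i = 0$ and can be deleted, so assume
that every $\alpha_i > 0$.
We realize $P$ in the usual way.
Take independent $\gamma_i \sim {\rm Gamma}(\alpha_i,1)$, and put
$G = \gamma^\top \one$ and $P = \gamma/G$.
The substitution $\gamma = gp$, with Jacobian $g^{S-1}$, shows that $(G,P)$ has
density proportional to $g^{a-1}e^{-g} \prod_i p_i^{\alpha_i-1}$.
So $G \sim {\rm Gamma}(a,1)$ and $P \sim {\rm Dirichlet}(\alpha)$ are
independent, and $\Exp[P] = \Exp[\gamma]/\Exp[G] = \alpha/a$.
Let $(\gamma',G',P')$ be an independent copy of $(\gamma,G,P)$.

\begin{lemma}[Signed Gamma differences]
\label{lem: signs}
Let $\epsilon$ be any random vector in $\{-1,1\}^S$ that is independent of
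$(\gamma,\gamma')$, and set
\[
  U = \frac{\epsilon^\top(\gamma - \gamma')}{G + G'}.
\]
Then $U$ has density proportional to $(1-x^2)^{a-1}$ on $(-1,1)$, and
$\Exp[U \mid P] = \frac12\, \Exp[\epsilon]^\top (P - \alpha/a)$.
\end{lemma}

\begin{proof}
Put $B = G/(G+G')$, which is ${\rm Beta}(a,a)$.
Condition on $\epsilon$, and exchange $\gamma_i$ with $\gamma_i'$ wherever
$\epsilon_i = -1$.
This preserves the law of $(\gamma,\gamma')$ and the value of $G+G'$, and it
turns $U$ into $(G-G')/(G+G') = 2B-1$.
So $U$ has the law of $2B-1$, whose density is the one stated.

For the conditional mean, write $U = \epsilon^\top\big(BP - (1-B)P'\big)$.
Since $B$ is a function of $(G,G')$, the variables $\epsilon, B, P, P'$ are
independent.
The formula follows from $\Exp[B] = 1/2$ and $\Exp[P'] = \alpha/a$.
\end{proof}

\subsection{Gaussian vs symmetric Beta}
\label{sec: gauss}

When $2a$ is an integer, $U$ is distributed as one coordinate of a uniform unit
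vector in $\Real^{2a+1}$.
Multiplying it by the length of an independent standard Gaussian vector then
gives a standard normal variable.
This familiar fact holds for every $a>0$, as does the usual lower bound on the
mean length \citep{wendel}, and we check both directly.

\begin{lemma}[Gaussian radius]
\label{lem: radius}
Let $R$ be independent of $U$, with density proportional to $r^{2a}e^{-r^2/2}$
on $(0,\infty)$.
Then $RU \sim N(0,1)$ and $\Exp[R] \ge \sqrt{2a}$.
\end{lemma}

\begin{proof}
The density of $RU$ at $z$ is proportional to
\[
  \int_{|z|}^\infty \Big(1 - \frac{z^2}{r^2}\Big)^{a-1} r^{2a} e^{-r^2/2}\,
      \frac{dr}{r}
  = \int_{|z|}^\infty (r^2 - z^2)^{a-1} e^{-r^2/2}\, r\,dr
  = e^{-z^2/2} \int_0^\infty t^{2a-1} e^{-t^2/2}\,dt,
\]
where $t^2 = r^2 - z^2$.
The last integral is finite and does not depend on $z$, so $RU \sim N(0,1)$.
Integration by parts and Jensen's inequality give
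$\Exp[R] = 2a\,\Exp[1/R] \ge 2a/\Exp[R]$.
\end{proof}

It remains to choose the signs.
We have $|2v_i - 1| \le 1$, and $\sigma \Exp[R] \ge 1$ by Lemma
\ref{lem: radius}.
So there are random signs with means
\[
  \Exp[\epsilon_i] = \frac{2v_i - 1}{\sigma \Exp[R]} \in [-1,1].
\]
Take $\gamma, \gamma', \epsilon, R$ independent and set $Y = \mu + \sigma R U$.
By Lemma \ref{lem: radius}, $Y \sim N(\mu,\sigma^2)$.
By Lemma \ref{lem: signs}, and because $\one^\top (P - \alpha/a) = 0$,
\[
  \Exp[Y \mid P]
  = \mu + \sigma \Exp[R]\, \Exp[U \mid P]
  = \mu + \tfrac12 (2v - \one)^\top (P - \alpha/a)
  = P^\top v
  = X.
\]
Proposition \ref{prop: jensen} now gives $\Exp[X] = \Exp[Y]$ and $X \ssd Y$,
which proves Theorem \ref{thm: main}. \qed

{\small
\begin{thebibliography}{9}

\bibitem[Elder(2016)]{elder}
Sam Elder.
Bayesian adaptive data analysis guarantees from subgaussianity.
arXiv:1611.00065, 2016.

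\bibitem[Ledoux and Talagrand(1991)]{lt}
Michel Ledoux and Michel Talagrand.
\emph{Probability in Banach Spaces: Isoperimetry and Processes}.
Springer, 1991.

\bibitem[Marchal and Arbel(2017)]{ma}
Olivier Marchal and Julyan Arbel.
On the sub-Gaussianity of the Beta and Dirichlet distributions.
\emph{Electronic Communications in Probability}, 22(54):1--14, 2017.

\bibitem[Osband and Van Roy(2017)]{ovr}
Ian Osband and Benjamin Van Roy.
Gaussian-Dirichlet posterior dominance in sequential learning.
arXiv:1702.04126, 2017.

\bibitem[Osband et~al.(2017)]{ovrw}
Ian Osband, Benjamin Van Roy, Daniel Russo, and Zheng Wen.
Deep exploration via randomized value functions.
arXiv:1703.07608, 2017.

\bibitem[Wendel(1948)]{wendel}
J.~G. Wendel.
Note on the gamma function.
\emph{American Mathematical Monthly}, 55(9):563--564, 1948.

\bibitem[Zhang(2026)]{zhang}
Yihan Zhang.
Sharp one-dimensional sub-Gaussian comparison in convex order.
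arXiv:2604.26819, 2026.

\end{thebibliography}
}

\end{document}
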